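\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Optimality Guarantee for Occupancy-Based Model-Free Constrained Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Kalagarla, Jain, and Nuzzo (2021), which states that their model-free algorithm returns a nearly optimal and nearly feasible Markov policy for a finite-horizon constrained Markov decision process. One regret inequality bounds both estimated costs. One identity, which follows from the Bellman equation of the returned policy, turns estimated costs into true costs. No primal-dual gap is estimated, and no error is propagated along the horizon. The algorithm and the assumptions are unchanged, and the bounds improve: the horizon factors $2H+1$ and $2H+3$ both become $H+1$.
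\end{abstract}

\section{Introduction}

Constrained Markov decision processes (CMDPs)~\cite{altman} describe control tasks in which one expected cost is minimized while another is held within a budget. Kalagarla, Jain, and Nuzzo~\cite{kjn} showed that a probabilistic requirement in a fragment of signal temporal logic (STL) can be written as such a budget. For CMDPs with unknown dynamics, they proposed the occupancy-based model-free constrained ({\tt OB-MFC}) reinforcement learning (RL) algorithm. It solves a sequence of unconstrained problems, averages the estimated occupancy measures of the solutions, and normalizes the average into one Markov policy. Their main theorem~\cite[Theorem~2]{kjn} bounds the suboptimality and the constraint violation of that policy.

The difficulty is that an average of estimates need not be the occupancy measure of any policy. The proof in~\cite{kjn}, which is the only earlier proof that we know of, uses four lemmas. They bound the error in the Lagrangian, estimate a primal-dual gap from two sides, deduce guarantees for the average, and compare the occupancy measure of the returned policy with the average by induction on the time step.

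Our contribution is to remove most of this work. First, we compare every iterate with the optimal policy and evaluate the resulting inequality at the two extreme multipliers. The averaged multiplier, the primal-dual gap, and the separate feasibility argument are then unnecessary. Second, we replace the cost by a shaped cost under which \emph{every} policy has the same expected total, namely the true cost of the returned policy. The effect of normalization becomes an inner product with the estimation error. This replaces the induction, and it requires no facts about the geometry of the set of occupancy measures.

Both steps build on known ideas. Playing a no-regret learner against best responses goes back to Freund and Schapire~\cite{freund} and was applied to constrained learning in~\cite{agarwal,le}. Reading guarantees directly from the regret of the multiplier is common in primal-dual RL, e.g.,~\cite{vaswani}, and~\cite{kjn} already treats the objective in this way. However, the guarantees in~\cite{le,vaswani} and in the later work~\cite{pomdp} concern a mixture of the iterates, so they do not cover normalization. For that step, the closest work is by Cheng \emph{et al.}~\cite[Sec.~4.1]{cheng}, who use the value function of the normalized policy as a comparator in a saddle-point formulation of discounted RL; see also~\cite{jin}. Our Lemma~\ref{lem:id} is a finite-horizon form of their device, and its telescoping sum is the one behind reward shaping~\cite{ng} and the performance difference lemma~\cite{kakade}. What we add is the observation that this device, applied to the estimation error, yields the theorem of~\cite{kjn} in a few lines and with smaller constants. Our proofs invoke no result from these papers.

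\section{Preliminaries}

An \emph{array} is a real vector with entries $x_h(s,a)$, indexed by a time step, a state, and an action. We write $\ip{x}{y}=\sum_{h,s,a}x_h(s,a)y_h(s,a)$, so that
\begin{equation}\label{eq:holder}
|\ip{x}{y}|\le\|x\|_1\|y\|_\infty .
\end{equation}

\noindent\textbf{Finite-Horizon MDPs.} The state and action sets are finite. An episode starts at a fixed state $s_0$, has steps $h=0,\ldots,H$, and evolves according to the probabilities $p_h(s'|s,a)$. A policy $\pi\in\Pi$ chooses action $a$ in state $s$ at step $h$ with probability $\pi_h(a|s)$. For a cost array $g$ with entries in $[0,G]$, its value function is
\[
V_h^\pi(s;g)=\E^\pi\Big[\sum_{i=h}^H g_i(s_i,a_i)\,\Big|\,s_h=s\Big],
\]
with $V_{H+1}^\pi=0$. The values $V_h=V_h^\pi(\cdot\,;g)$ lie in $[0,(H+1)G]$. Conditioning on the first transition gives the Bellman equation
\begin{equation}\label{eq:bellman}
V_h(s)=\sum_a\pi_h(a|s)\big[g_h(s,a)+(p_hV_{h+1})(s,a)\big],
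\end{equation}
where $(p_hV)(s,a)=\sum_{s'}p_h(s'|s,a)V(s')$.

\noindent\textbf{Occupancy Measures.} The occupancy measure of $\pi$ is the array $q_h^\pi(s,a)=\Pr^\pi[s_h=s,a_h=a]$. By linearity of expectation, $\ip{q^\pi}{y}=\E^\pi\sum_h y_h(s_h,a_h)$ for every array $y$. We say that $\pi$ is a \emph{normalization} of a non-negative array $x$ if
\begin{equation}\label{eq:norm}
x_h(s,a)=\pi_h(a|s)\sum_b x_h(s,b)\quad\text{for all }h,s,a.
\end{equation}
Where the sum is zero, $\pi_h(\cdot|s)$ may be any distribution.

\section{Problem Formulation}

Fix an objective cost $c$ with entries in $[0,\bar C]$, a constraint cost $d$ with entries in $[0,\bar D]$, and a budget $l$, where $\bar C,\bar D>0$. For an array $x$, let $C(x)=\ip{x}{c}$ and $D(x)=\ip{x}{d}$. The true expected costs of a policy are $C(\pi)=C(q^\pi)$ and $D(\pi)=D(q^\pi)$.

\noindent\textbf{Problem 1.} Without knowledge of $p$, minimize $C(\pi)$ over $\pi\in\Pi$ subject to $D(\pi)\le l$.

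The STL problem of~\cite{kjn} is an instance. There, the state is augmented with flags that record at the last step whether the formula held. Charging a unit constraint cost for failure makes $D(\pi)$ the probability of violating the formula. The theorem below concerns arbitrary finite-horizon CMDPs and does not depend on that construction.

\section{The CMDP Learning Problem}

We keep the three assumptions of~\cite{kjn}.

\begin{assumption}\label{asm:feas}
Some policy satisfies $D(\pi)\le l$.
\end{assumption}

Since $\Pi$ is compact and both costs are continuous on it, Problem~1 then has an optimal policy $\pi^*$. The other two assumptions describe the subroutines of the algorithm.

\begin{assumption}\label{asm:br}
On input $\lambda\ge0$, the output $\pi$ of \texttt{Best-Response-Policy} satisfies, for all $\pi'\in\Pi$,
\[
C(\pi)+\lambda D(\pi)\le C(\pi')+\lambda D(\pi')+\epsilon_{br}.
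\]
\end{assumption}

\begin{assumption}\label{asm:oe}
On input $\pi$, the output of \texttt{Occupancy-Estimator} is a non-negative array $\hat q$ with $\|\hat q-q^\pi\|_1\le\epsilon_{oe}$.
\end{assumption}

Non-negativity is implicit in~\cite{kjn}, where the estimates are visit frequencies that are normalized into probabilities. If the subroutines are random, our bounds hold on every run in which their calls meet these tolerances.

\subsection{The {\tt OB-MFC} Algorithm}

Algorithm~\ref{alg} restates~\cite[Algorithm~2]{kjn}. That paper applies the exponentiated gradient update~\cite{kivinen} to the pair $(\lambda_t,B-\lambda_t)$, of which we record only the first coordinate.

\begin{algorithm}[t]
\caption{{\tt OB-MFC}~\cite{kjn}}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Input:} $B>0$, step size $\eta>0$, iteration count $T$.
\State $\lambda_1\gets B/2$
\For{$t=1,\ldots,T$}
\State $\pi^t\gets\texttt{Best-Response-Policy}(\lambda_t)$
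\State $\hat q^t\gets\texttt{Occupancy-Estimator}(\pi^t)$
\State $\beta_t\gets D(\hat q^t)-l$
\State $\lambda_{t+1}\gets B\lambda_te^{\eta\beta_t}/(\lambda_te^{\eta\beta_t}+B-\lambda_t)$
\EndFor
\State $\tilde q\gets\frac1T\sum_t\hat q^t$
\State \textbf{Return} a normalization $\tilde\pi$ of $\tilde q$.
\end{algorithmic}
\end{algorithm}

Let $\rho\ge0$ be any bound on the average regret of the multipliers, that is,
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T(\lambda-\lambda_t)\beta_t\le\rho\quad\text{for all }\lambda\in[0,B].
\end{equation}
This quantity is written $o(T)/T$ in~\cite{kjn}, where the no-regret property is quoted from the literature. For completeness, Appendix~\ref{app:ol} proves that a suitable $\eta$ gives $\rho=O(B/\sqrt T)$. As in~\cite{kjn}, let $\epsilon_{reg}$ be any number exceeding $\rho$, and set
\[
\epsilon_{est}=(\bar C+B\bar D)\epsilon_{oe},\qquad
\epsilon_{ol}=2\epsilon_{br}+2\epsilon_{est}+\rho .
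\]

\subsection{Optimality of the Returned Policy}

We need one lemma. It expresses the true cost of a normalized array in terms of the difference between that array and an arbitrary occupancy measure. Its proof and that of the theorem are in the appendix.

\begin{lemma}\label{lem:id}
Let $\tilde\pi$ be a normalization of a non-negative array $\tilde q$, and let $g$ have entries in $[0,G]$. There is an array $w$ with $\|w\|_\infty\le(H+1)G$ such that, for every $\pi\in\Pi$,
\begin{equation}\label{eq:id}
V_0^{\tilde\pi}(s_0;g)-\ip{\tilde q}{g}=\ip{q^\pi-\tilde q}{w}.
\end{equation}
\end{lemma}

Because $w$ does not depend on $\pi$, we may average~\eqref{eq:id} over the iterates $\pi^t$. Only the estimation errors then remain on the right. Together with~\eqref{eq:regret}, this gives the main result.

\begin{theorem}\label{thm}
Let Assumptions~\ref{asm:feas}--\ref{asm:oe} hold, and put $\delta=\rho+\epsilon_{br}+\epsilon_{est}$. The output of Algorithm~\ref{alg} satisfies
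\begin{align}
D(\tilde\pi)&\le l+\bar D(H+1)\epsilon_{oe}+\frac{C(\pi^*)+\delta}{B},\label{eq:D}\\
C(\tilde\pi)&\le C(\pi^*)+\bar C(H+1)\epsilon_{oe}+\delta.\label{eq:C}
\end{align}
In particular, it satisfies both bounds of~\cite[Theorem~2]{kjn}:
\begin{align}
D(\tilde\pi)\le{}& l+\bar D(2H+1)\epsilon_{oe}\nonumber\\
&+\frac{2(\bar C(H+1)+\epsilon_{ol}+\epsilon_{est})}{B},\label{eq:Dold}\\
C(\tilde\pi)\le{}& C(\pi^*)+\bar C(2H+3)\epsilon_{oe}\nonumber\\
&+\epsilon_{reg}+\epsilon_{br}+\epsilon_{est}.\label{eq:Cold}
\end{align}
\end{theorem}

Any prescribed accuracy is therefore reached by first choosing $B$ large, and then choosing $\epsilon_{br}$ and $\epsilon_{oe}$ small and $T$ large, with $\eta$ as in Appendix~\ref{app:ol}.

\section{An Example}

The factor $H+1$ in Lemma~\ref{lem:id} cannot be reduced. Suppose that there are two actions at $s_0$. Action $a$ costs nothing and leads to an absorbing state of zero cost. Action $b$ costs $G$ and leads to an absorbing state that costs $G$ per step. Let $\pi$ start with $a$ with probability $\epsilon\in(0,1)$, and obtain $\tilde q$ from $q^\pi$ by setting the entry indexed by $(0,s_0,a)$ to zero. Then $\|q^\pi-\tilde q\|_1=\epsilon$ and $\ip{\tilde q}{g}=(1-\epsilon)(H+1)G$.

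Every normalization of $\tilde q$ starts with $b$ and so has true cost $(H+1)G$. The left side of~\eqref{eq:id} thus equals $(H+1)G\epsilon$, and~\eqref{eq:holder} forces $\|w\|_\infty\ge(H+1)G$.

\section{Conclusions}

We derived the guarantee for {\tt OB-MFC}, with smaller constants, from a regret inequality and the Bellman equation of the returned policy. The multiplier update enters only through~\eqref{eq:regret}, so the same proof covers any no-regret rule on $[0,B]$.

\begin{thebibliography}{99}

\bibitem{altman} E.~Altman, \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.

\bibitem{kjn} K.~C. Kalagarla, R.~Jain, and P.~Nuzzo, ``Model-free reinforcement learning for optimal control of Markov decision processes under signal temporal logic specifications,'' in \emph{Proc. IEEE CDC}, 2021. arXiv:2109.13377.

\bibitem{freund} Y.~Freund and R.~E. Schapire, ``Adaptive game playing using multiplicative weights,'' \emph{Games and Economic Behavior}, vol.~29, pp.~79--103, 1999.

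\bibitem{agarwal} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach, ``A reductions approach to fair classification,'' in \emph{Proc. ICML}, 2018.

\bibitem{le} H.~Le, C.~Voloshin, and Y.~Yue, ``Batch policy learning under constraints,'' in \emph{Proc. ICML}, 2019.

\bibitem{vaswani} S.~Vaswani, L.~F. Yang, and C.~Szepesv\'ari, ``Near-optimal sample complexity bounds for constrained MDPs,'' in \emph{Proc. NeurIPS}, 2022. arXiv:2206.06270.

\bibitem{pomdp} K.~C. Kalagarla, D.~Kartik, D.~Shen, R.~Jain, A.~Nayyar, and P.~Nuzzo, ``Optimal control of logically constrained partially observable and multi-agent Markov decision processes,'' arXiv:2305.14736, 2023.

\bibitem{cheng} C.-A. Cheng, R.~Tachet des Combes, B.~Boots, and G.~Gordon, ``A reduction from reinforcement learning to no-regret online learning,'' in \emph{Proc. AISTATS}, 2020. arXiv:1911.05873.

\bibitem{jin} Y.~Jin and A.~Sidford, ``Efficiently solving MDPs with stochastic mirror descent,'' in \emph{Proc. ICML}, 2020. arXiv:2008.12776.

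\bibitem{ng} A.~Y. Ng, D.~Harada, and S.~Russell, ``Policy invariance under reward transformations: Theory and application to reward shaping,'' in \emph{Proc. ICML}, 1999.

\bibitem{kakade} S.~Kakade and J.~Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.

\bibitem{kivinen} J.~Kivinen and M.~K. Warmuth, ``Exponentiated gradient versus gradient descent for linear predictors,'' \emph{Information and Computation}, vol.~132, pp.~1--63, 1997.

\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\end{thebibliography}

\appendix

\subsection{Online Learning}\label{app:ol}

This is the standard potential argument for exponential weights~\cite[Ch.~2]{cbl}, written in one variable. Let
\[
S_t=\sum_{i=1}^t\beta_i,\qquad \Psi(z)=\frac B\eta\ln(1+e^{\eta z}).
\]
The ratio $\lambda_t/(B-\lambda_t)$ starts at $1$ and is multiplied by $e^{\eta\beta_t}$ in iteration $t$. It therefore equals $e^{\eta S_{t-1}}$, which means that $\lambda_t=\Psi'(S_{t-1})$. Moreover, $\Psi(z)\ge B\max\{z,0\}$ and $\Psi''\le B\eta/4$. Applying Taylor's theorem to each increment $\Psi(S_t)-\Psi(S_{t-1})$ gives, for $\lambda\in[0,B]$,
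\[
\lambda S_T\le\Psi(S_T)\le\frac{B\ln2}{\eta}+\sum_{t=1}^T\Big(\lambda_t\beta_t+\frac{B\eta}{8}\beta_t^2\Big).
\]
By Assumptions~\ref{asm:feas} and~\ref{asm:oe}, both $l$ and $D(\hat q^t)$ lie in $[0,K]$, where $K=\max\{l,\bar D(H+1+\epsilon_{oe})\}$. Hence $|\beta_t|\le K$, and~\eqref{eq:regret} holds with
\[
\rho=\frac{B\ln2}{\eta T}+\frac{B\eta K^2}{8}.
\]
For $\eta=K^{-1}\sqrt{8(\ln2)/T}$, this is $\rho=BK\sqrt{(\ln2)/(2T)}$.

\subsection{Proof of Lemma~\ref{lem:id}}

Write $V_h=V_h^{\tilde\pi}(\cdot\,;g)$ and define
\[
w_h(s,a)=V_h(s)-(p_hV_{h+1})(s,a).
\]
Both terms lie in $[0,(H+1)G]$, so $\|w\|_\infty\le(H+1)G$. Under any policy $\pi$, the expected total of $w$ telescopes:
\[
\ip{q^\pi}{w}=\E^\pi\sum_{h=0}^H\big[V_h(s_h)-V_{h+1}(s_{h+1})\big]=V_0(s_0).
\]
The Bellman equation~\eqref{eq:bellman} for $\tilde\pi$ reads
\[
\sum_a\tilde\pi_h(a|s)w_h(s,a)=\sum_a\tilde\pi_h(a|s)g_h(s,a).
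\]
Multiply it by $\sum_b\tilde q_h(s,b)$ and sum over $h$ and $s$. By~\eqref{eq:norm}, the result is $\ip{\tilde q}{w}=\ip{\tilde q}{g}$. Subtracting this from $\ip{q^\pi}{w}=V_0(s_0)$ gives~\eqref{eq:id}. \qed

\subsection{Proof of Theorem~\ref{thm}}

Since $\lambda_t\in[0,B]$, we have $\|c+\lambda_td\|_\infty\le\bar C+B\bar D$. Using in turn Assumption~\ref{asm:oe} with~\eqref{eq:holder}, Assumption~\ref{asm:br}, and $D(\pi^*)\le l$, we obtain
\begin{align*}
&C(\hat q^t)+\lambda_t\beta_t\\
&\quad\le C(\pi^t)+\lambda_t(D(\pi^t)-l)+\epsilon_{est}\\
&\quad\le C(\pi^*)+\lambda_t(D(\pi^*)-l)+\epsilon_{br}+\epsilon_{est}\\
&\quad\le C(\pi^*)+\epsilon_{br}+\epsilon_{est}.
\end{align*}
Average over $t$ and add~\eqref{eq:regret}. For all $\lambda\in[0,B]$, this gives
\[
C(\tilde q)+\lambda(D(\tilde q)-l)\le C(\pi^*)+\delta .
\]
Taking $\lambda=0$, and then taking $\lambda=B$ and using $C(\tilde q)\ge0$, we get
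\begin{equation}\label{eq:est}
C(\tilde q)\le C(\pi^*)+\delta,\qquad D(\tilde q)\le l+\frac{C(\pi^*)+\delta}{B}.
\end{equation}
Next, average~\eqref{eq:id} over $\pi=\pi^1,\ldots,\pi^T$. By Assumption~\ref{asm:oe} and~\eqref{eq:holder},
\begin{align*}
V_0^{\tilde\pi}(s_0;g)-\ip{\tilde q}{g}
&=\frac1T\sum_{t=1}^T\ip{q^{\pi^t}-\hat q^t}{w}\\
&\le G(H+1)\epsilon_{oe}.
\end{align*}
Adding the cases $g=c$ and $g=d$ to the two inequalities in~\eqref{eq:est} proves~\eqref{eq:C} and~\eqref{eq:D}.

Finally,~\eqref{eq:Dold} and~\eqref{eq:Cold} follow term by term, because $C(\pi^*)\le\bar C(H+1)$, $\delta\le\epsilon_{ol}$, and $\rho<\epsilon_{reg}$. \qed

\end{document}
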